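# Maximum Entropy versus Minimum Description Length for Linear Systems with Log-Concave Components

Claude

*Autonomous unpublished manuscript*

*Abstract*—A system has $N$ real components with log-concave reference weights, and $r$ linear outputs of it are observed. The Minimum Description Length (MDL) criterion selects the componentwise code that is shortest over all states consistent with the observation. We compare this code with the Maximum Entropy (ME) code whenever the latter exists, with no further condition on the matrix, the output, or the dimensions. If the loss on each component is capped at one nat, the ME code is longer by at most $C\sum_i\ell_i^2\le Cr$, where the $\ell_i$ are the leverage scores of the ME solution and $C$ is an absolute constant. For every matrix, Gaussian weights attain this order. The bound persists under Gaussian noise, and becomes $Cr$ when the output is only known to lie in a convex set with nonempty interior. We also bound the error in the joint law of a random block of components, and prove a converse: for an exact output with $\sum_i\ell_i^2\le cr$, the two assignments differ by at least $cr/N$ in average total variation.

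## I. INTRODUCTION

### A. Two Assignments for a Set of States

Feder [1] extended Rissanen's MDL criterion [2] from one observed sequence to a set of sequences. He showed that, on a fixed finite alphabet, the best memoryless code for all long sequences whose histograms obey given constraints approaches the ME distribution [3]. He closed by proposing the same criterion for the set of states compatible with an observed output of a system, and left that case open.

We treat it for linear systems. Here the components need not be identically distributed, and the number of constraints may be comparable with the number of unknowns.

Let the state be $x\in\mathbb R^N$, and let $A$ be an $r\times N$ matrix of rank $r\ge1$. Component $i$ carries a log-concave reference weight $\rho_i$, positive on some interval. The indicators of $[0,1]$ and $[0,\infty)$ are the basic examples; they count all admissible states equally. We consider three kinds of observation:

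- **(E)** the exact output, $Ax=y$;
- **(G)** the output plus Gaussian noise, which gives a Gaussian likelihood $w(Ax)$;
- **(C)** any upper semicontinuous log-concave likelihood $w(Ax)$ that is positive on an open set, such as the indicator of a closed convex set with nonempty interior.

Let $\mu$ be the probability measure proportional to $\prod_i\rho_i(x_i)$ on $\{Ax=y\}$ in case (E), and to $w(Ax)\prod_i\rho_i(x_i)$ otherwise.

*Minimum Description Length:* A code designed for a product density $\prod_i q_i$ spends $-\sum_i\log q_i(x_i)$ nats on $x$, apart from a precision term. As in [1], we minimize this length over all the states, weighted by $\mu$. The minimizer is $q_i=\mu_i$, the $i$th marginal of $\mu$. Any other product code is longer by $\sum_iD(\mu_i\|q_i)$, where $D$ is relative entropy.

*Maximum Entropy:* This criterion maximizes $-\sum_iD(p_i\|\rho_i)$ subject to $A\bar x=y$, where $\bar x$ is the vector of means of the $p_i$. In cases (G) and (C) the constraint is replaced by the added term $\log w(A\bar x)$. The solution has the form

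$$p_i(t)\propto\rho_i(t)\,e^{(A^T\lambda)_i t},\tag{1}$$

where $A\bar x=y$ in case (E), and $w(u)e^{-\lambda\cdot u}$ is maximal at $u=A\bar x$ otherwise.

We assume throughout that such a solution exists. It does when the $\rho_i$ are integrable, $w$ is bounded, and some interior state is compatible with the observation. It also does for every bounded polytope $\{x\ge0:Ax=y\}$ containing a positive point [8].

Finding $p$ is a convex problem in $r$ variables, whereas finding the $\mu_i$ requires integration over the set of states. The question is how much is lost by using $p$.

### B. Earlier Work and the Present Result

For a fixed number of constraints on i.i.d. variables, the answer is given by the conditional limit theorems of Van Campenhout and Cover [4] and Csiszár [5]. Diaconis and Freedman [6], [7] found sharp rates for spheres, simplices and regular one-parameter exponential families.

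With many constraints, results on the marginals have required special structure.

- Chatterjee, Diaconis and Sly [10] treated $n\times n$ doubly stochastic matrices, with error $O(n^{-1/2+\epsilon})$ for one entry.
- Lyu and Mukherjee [11] treated matrices with given margins and general reference measures, provided that the ME means stay away from their extreme values.
- Gamboa and Venker [12] obtained exponential limit laws on the orthant under asymptotic conditions on $A$.
- Lacker, Mukherjee and Yeung [13] bounded the error of product approximations for smooth, strongly log-concave densities. This excludes exact constraints.

Two general results are also close to ours. Arnese and Lacker [14] study the approximate independence of typical marginals of high-dimensional measures, including uniform measures on convex bodies. Barvinok and Rudelson [9], following [8], showed that the ME solution gives the volume of every polytope $\{x\ge0:Ax=y\}$ within a factor $C^r$. A density comparison of that accuracy suggests an average divergence of order $r/N$ per component. We show that the true order in a balanced system is $(r/N)^2$.

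The quantity that governs the general case is the following. Let $\Sigma$ be the diagonal matrix of the variances of the $p_i$, and put

$$P=\Sigma^{1/2}A^T(A\Sigma A^T)^{-1}A\Sigma^{1/2},\qquad \ell_i=P_{ii},\qquad \Lambda=\sum_{i}\ell_i^2 .\tag{2}$$

The matrix $P$ is an orthogonal projection of rank $r$, and the $\ell_i$ are its leverage scores. They sum to $r$, so $r^2/N\le\Lambda\le r$.

Our main result is that $\Lambda$ bounds the excess length of the ME code, capped at one nat per component, in cases (E) and (G). No balance, smoothness, strong convexity, or distance from the boundary is assumed.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and logarithms are natural.

## II. THE EXCESS LENGTH OF THE MAXIMUM ENTROPY CODE

A simple example shows what to expect. Let the states be all $x\ge0$ with $\sum_ix_i=N$. The ME density of a component is $e^{-t}$, and the MDL density is $(1-1/N)(1-t/N)^{N-2}$. Hence

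$$D(\mu_i\|p_i)=\log\Big(1-\frac1N\Big)+\frac1{N-1}\sim\frac1{2N^2}.$$

Here $\ell_i=1/N$, so the total loss is about $\Lambda/2$.

*Theorem 1:* For all log-concave weights, every matrix $A$, and every observation for which the ME solution (1) exists,

$$\sum_{i=1}^N\min\{1,D(\mu_i\|p_i)\}\le\begin{cases}C\Lambda&\text{in cases (E) and (G)},\\ Cr&\text{in case (C)}.\end{cases}\tag{3}$$

In particular, the average loss tends to zero whenever $r=o(N)$.

The cap is necessary, because an output may determine a component exactly. It can be removed at finite precision. If each component is quantized into cells of $p_i$-probability at least $1/K$, the uncapped loss is at most $1+\log K$ times the right side of (3).

Neither bound can be improved. Take standard Gaussian weights. In case (E), for any $A$ and $y$,

$$D(\mu_i\|p_i)=\tfrac12\big(-\ell_i-\log(1-\ell_i)\big)\ge\ell_i^2/4 .$$

In case (C), split the components into $r$ groups of size $n$ and observe only that each group has a nonnegative sum. The ME means are zero and the true means are $\sqrt{2/(\pi n)}$. The left side of (3) is then at least $r/\pi$, although $\Lambda=r/n$.

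The proof bounds the curvature of $\log(\mu_i/p_i)$ by a *random* leverage score, whose weights measure how far each component can move. These scores are controlled by the dependence between pairs of components, and that dependence is in turn controlled by the scores. The resulting inequality closes on itself.

### A. Normalization and Notation

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [16].
- **(F2)** A log-concave density $p$ on $\mathbb R$ with mean 0 and variance 1 satisfies $p\le1$, $p\ge c$ on $[-c,c]$, and $p(t)\le Ce^{-c|t|}$ [17].
- **(F3)** A log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at its mean [18].

After affine changes of variables, each $p_i$ has mean 0 and variance 1, and the columns $a_i$ of $A$ satisfy $\sum_ia_ia_i^T=I$. Then $P_{ij}=a_i\cdot a_j$ and $\ell_i=|a_i|^2=\sum_jP_{ij}^2$. By (1), in cases (G) and (C),

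$$\mu(dx)\propto e^{-\psi(Ax)}\prod_ip_i(x_i)\,dx,\qquad\psi\text{ convex},\quad\psi\ge\psi(0)=0.\tag{4}$$

In case (G), $\psi$ is a quadratic form.

It suffices to prove the upper bounds for (4) when $\psi$ is finite with a Lipschitz gradient. In case (C), replace $\psi$ by its Moreau envelopes, which increase to $\psi$. In case (E), take $\psi(u)=n|u|^2/2$ and let $n\to\infty$. The resulting measures converge weakly to $\mu$ by dominated convergence; in case (E) this uses that $0$ is interior to the support of $\prod_i p_i$. Relative entropy and Hellinger distance are lower semicontinuous, so the bounds pass to the limit.

For such $\psi$, both $e^{-\psi}$ and its gradient are bounded. Put $\Theta=0$ if $\psi$ is quadratic, and $\Theta=r$ otherwise.

Let $X\sim\mu$ and $Y=AX$. For a set $S$ of indices write $\mu_S=p_Sh_S$, where $p_S=\prod_{i\in S}p_i$ and

$$h_S(x)=e^{g_S(x)}\propto\int e^{-\psi(A_Sx+A_{S^c}z)}\,p_{S^c}(z)\,dz .$$

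The function $h_S$ is defined on all of $\mathbb R^S$. It is positive, bounded and log-concave, with a bounded continuous gradient. Put

$$d_i^2=\min\{1,\chi^2(\mu_i\|p_i)\}\ \ge\ \min\{1,D(\mu_i\|p_i)\}.$$

Let $\xi_1,\dots,\xi_N$ be independent uniform variables on $(0,1)$, independent of $X$. Let $R_j$ be the distance from $X_j$ to the set $\{p_j\le\xi_jp_j(X_j)\}$, capped at 1. It is nonincreasing in $\xi_j$. Write $s_j(X_j)$ for its value at $\xi_j=1/2$.

If $X_j$ had law $p_j$, the point $(X_j,\xi_jp_j(X_j))$ would be uniform under the graph of $p_j\le1$. Hence, *under $p_j$* and for $t\le1$,

$$\Pr(R_j<t)\le2t,\qquad\Pr(s_j(X_j)<t)\le4t.\tag{5}$$

Finally, define the random leverage scores and their means by

$$W=\sum_jR_j^2a_ja_j^T,\qquad Q_i=R_i^2\,a_i^TW^{+}a_i,\qquad\varepsilon_i=EQ_i ,$$

where $W^+$ is the pseudoinverse. Note that $\sum_iQ_i\le r$.

### B. A Reverse Log-Concavity Inequality

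The first lemma is a finite-displacement relative of the variational formula of Ball, Barthe and Naor [15]. Its maps are built from the logarithmic barrier of interior-point methods.

*Lemma 1:* Let $B=\prod_j(l_j,u_j)$ be a bounded box, $A$ any matrix, $v$ a vector, and $\Phi\ge0$ a bounded measurable function. For $x\in B$ let $r_j(x)=\min\{x_j-l_j,\,u_j-x_j\}$ and

$$\gamma(x)=\inf\Big\{\sum_j\omega_j^2/r_j(x)^2:\ A\omega=v\Big\}.$$

Then

$$\Big(\int_B\Phi(Ax-v)\,dx\int_B\Phi(Ax+v)\,dx\Big)^{1/2}\ge\int_B\Phi(Ax)\,(1-16\gamma(x))_+\,dx .$$

*Proof:* Let $\phi(x)=-\sum_j\log[(x_j-l_j)(u_j-x_j)]$. On the open set $\Omega=\{\gamma<1/16\}$, let $\omega(x)$ minimize

$$\phi(x+\omega)+\phi(x-\omega)-2\phi(x)\quad\text{subject to }A\omega=v .$$

The minimizer is unique, and it is smooth in $x$ by the implicit function theorem. With $\kappa_j=|\omega_j|/r_j$, the objective lies between $\sum_j\kappa_j^2$ and $-2\sum_j\log(1-\kappa_j^2)$. Comparison with the vector that attains $\gamma(x)$ gives $\sum_j\kappa_j^2\le4\gamma(x)$ at the minimizer.

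Put $x_\pm=x\pm\omega(x)$ and $L=\ker A$. Stationarity says that

$$\nabla\phi(x_+)-\nabla\phi(x_-)\perp L.\tag{6}$$

Thus $x_-$ is the unique minimizer of $\phi(z)-\nabla\phi(x_+)\cdot z$ on $\{Az=Ax_+-2v\}$. So $x_+$ determines $x_-$, and hence $x$. The map $x\mapsto x_+$ is therefore injective, and by symmetry so is $x\mapsto x_-$.

The derivative of $\omega$ has range in $L$. If $K$ is its restriction to $L$, the Jacobians of the two maps are $J_\pm=\det(I\pm K)$. Let $D_\pm=\nabla^2\phi(x_\pm)$, which are diagonal. Differentiating (6) along $e\in L$ gives

$$e'^T(D_++D_-)Ke=e'^T(D_--D_+)e\qquad\text{for all }e'\in L .$$

So, in the inner product defined by $D_++D_-$, the map $K$ is the compression to $L$ of the self-adjoint diagonal operator $(D_++D_-)^{-1}(D_--D_+)$.

The ratio of the $j$th entries of $D_+$ and $D_-$ lies between $[(1-\kappa_j)/(1+\kappa_j)]^2$ and its reciprocal. The $j$th entry of this operator is therefore at most $2\kappa_j$ in modulus. Compression does not increase the Hilbert–Schmidt norm, so $K$ has real eigenvalues whose squares sum to at most $16\gamma<1$. Hence $J_\pm>0$ and

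$$J_+J_-=\det(I-K^2)\ge1-16\gamma .$$

Since $Ax_\pm=Ax\pm v$, a change of variables gives $\int_B\Phi(Ax\mp v)\,dx\ge\int_\Omega\Phi(Ax)J_\pm\,dx$. The Cauchy–Schwarz inequality completes the proof. Q.E.D.

*Lemma 2:* Let $|S|\le2$, and let $x^0$ be interior to the support of $p_S$. Put $q(x^0)=E[\sum_{i\in S}Q_i\mid X_S=x^0]$ and

$$G(x)=g_S(x^0)+\nabla g_S(x^0)\cdot(x-x^0)-g_S(x).$$

Then, for every $x\in\mathbb R^S$,

$$1\ge e^{-G(x)}\ge1-256\,q(x^0)\Big(1+\sum_{i\in S}\frac{(x_i-x_i^0)^2}{s_i(x^0_i)^2}\Big).\tag{7}$$

*Proof:* Concavity gives $G\ge0$. Put $t=x-x^0$ and $v=A_St$.

Write $p_j(z)=\int_0^\infty\mathbf 1\{p_j(z)>b\}\,db$ for each $j\notin S$. This expresses $p_{S^c}$ as a mixture of indicators of bounded boxes, in which the level $b_j$ is distributed as $\xi_jp_j(X_j)$. Apply Lemma 1 to each box, with $\Phi(u)=e^{-\psi(A_Sx^0+u)}$, and apply Cauchy–Schwarz to the mixture. We obtain

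$$\frac{\sqrt{h_S(x^0+t)h_S(x^0-t)}}{h_S(x^0)}\ge1-E\big[\min\{1,16\gamma\}\mid X_S=x^0\big].\tag{8}$$

Here $\gamma=v^TW_{S^c}^+v$ with $W_{S^c}=\sum_{j\notin S}R_j^2a_ja_j^T$, and $\gamma=\infty$ if $v$ is outside the range of $W_{S^c}$. Capping the distances at 1 only increases $\gamma$.

We have $R_i^2a_ia_i^T\preceq Q_iW$. If $\sum_SQ_i\le1/2$, it follows that $W_{S^c}\succeq W/2$, and so

$$\gamma\le2v^TW^+v\le2\Big(\sum_SQ_i\Big)\Big(\sum_St_i^2/R_i^2\Big).$$

Whether or not $\sum_SQ_i\le1/2$, we thus have

$$\min\{1,16\gamma\}\le32\Big(\sum_SQ_i\Big)\Big(1+\sum_St_i^2/R_i^2\Big).$$

The left side does not involve $\xi_S$. We may therefore evaluate its expectation on the event that $\xi_i\le1/2$ for all $i\in S$. This event has probability at least $1/4$, and on it $R_i\ge s_i(x_i^0)$. The expectation in (8) is consequently at most $128\,q(x^0)(1+\sum_St_i^2/s_i(x_i^0)^2)$.

Finally, $e^{-G(x^0+t)}\ge e^{-G(x^0+t)-G(x^0-t)}$, which is the square of the left side of (8). Q.E.D.

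### C. One Component and Two Components

Let $m_i=EX_i$ and $\theta_i=Eg_i'(X_i)=-a_i\cdot E\nabla\psi(Y)$. The next lemma shows that the product $\theta_im_i$ accounts for whatever part of the error is not curvature.

*Lemma 3:* For every $i$,

$$c\,d_i^2\le\theta_im_i+C\varepsilon_i^2.\tag{9}$$

*Proof:* We drop the index. Write $p=e^{-V}$, and let $dp$ be the derivative of $p$ as a signed measure.

*Step 1: a priori bounds.* Convexity and (F2) give $xV'(x)\ge V(x)-V(0)\ge c|x|-C$. They also give $|V'|\le C$ near the origin. By monotonicity, $|V'|\le C$ wherever $V'$ and $x$ have opposite signs. It follows that $xV'\ge c|V'|-C$ throughout the support.

Any atoms of $dp$ lie at the ends of the support, where $|x|\ge c$, and have the sign of $-x$. Therefore $-x\,dp\ge c|dp|+(c|x|-C)p\,dx$. Integrating against $h$, and then by parts,

$$c\int h\,|dp|+cE|X|-C\le-\int xh\,dp=1+E[Xg'(X)]\le1+\theta m.\tag{10}$$

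The last step holds because $g'$ is nonincreasing.

In particular, $\theta m\ge-C$. So (9) holds if $\theta m>1$, or if $\varepsilon$ exceeds any fixed constant. Assume from now on that $\theta m\le1$ and that $\varepsilon$ is sufficiently small. Then $\int h|dp|\le C$ and $E|X|\le C$. The density $ph$ is log-concave, so its standard deviation $\sigma$ is also at most $C$.

*Step 2: a good point.* By (F2), $ph\ge c/\sigma$ on $J=[m-c\sigma,m+c\sigma]$. Hence $\int_J|V'|\,dx\le C\sigma$. Since $V'$ is monotone, $|V'|\le C$ on the middle half of $J$. Thus $s(x)\ge c\sigma$ on the middle quarter, which has probability at least $c$. Choose $x^0$ there with $q(x^0)\le C\varepsilon$. Lemma 2 gives

$$e^{-G(x^0+t)}\ge1-C\varepsilon(1+t^2/\sigma^2).$$

Let $\beta=g'(x^0)$. By reflection we may take $\beta\ge0$.

By (F2), there is an absolute $k$ such that $ph$ at $x^0+k\sigma$ is at most a quarter of its value at $x^0$. For small $\varepsilon$ we have $h\ge h(x^0)/2$ on $[x^0,x^0+k\sigma]$, so $p$ must fall by at least half on this interval. Therefore

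$$C\ge\int h\,|dp|\ge h(x^0)p(x^0)/4\ge c/\sigma .$$

Thus $\sigma\ge c$, and we have shown that

$$h(x)\propto e^{\beta x-G(x)},\qquad1-C\varepsilon(1+x^2)\le e^{-G(x)}\le1\quad\text{for all }x.\tag{11}$$

*Step 3: comparison of $\theta$ and $m$ with $\beta$.* By (F1), the function $t\mapsto\int p(x)h(x+t)\,dx$ is log-concave. It equals 1 at $t=0$, with derivative $\theta$, so it is at most $e^{\theta t}$. By (11), it is at least $e^{\beta t}(1-C\varepsilon)$ for $t=\pm1$. Hence

$$|\theta-\beta|\le C\varepsilon .$$

For $0\le b\le\beta$ let $\nu_b\propto p\,e^{bx-G}$. The mean of $\nu_b$ increases with $b$, and $\nu_\beta=ph$. Fix a small absolute $c_1$. For $b\le c_1$, (11) gives

$$|e^{bx-G}-e^{bx}|\le C\varepsilon(1+x^2)e^{c_1|x|}.$$

Together with (F2), this shows that $\chi^2(\nu_b\|p)\le C(b+\varepsilon)^2$, and that the mean of $\nu_b$ is at least $cb-C\varepsilon$.

If $\beta>c_1$, both $\theta$ and $m$ exceed a positive constant, and (9) follows. If $\beta\le c_1$, then $d^2\le C(\beta+\varepsilon)^2$ and $|m|\le C(\beta+\varepsilon)$. In this case

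$$\theta m\ge\beta m-C\varepsilon|m|\ge c\beta^2-C\varepsilon^2,$$

which again gives (9). Q.E.D.

The proofs of Lemmas 2 and 3 use neither the normalization of $A$ nor the location of the minimum of $\psi$. They therefore apply also to the conditional law of the remaining components given any subset $X_T$.

*Lemma 4:* Let $|S|\le2$, suppose that $d_i<1$ for all $i\in S$, and put $\varepsilon_S=\sum_S\varepsilon_i$. Then, for a suitable $x^0$,

$$1-C\varepsilon_S(1+|x|^2)\le e^{-G(x)}\le1\quad\text{for all }x.\tag{12}$$

If $S=\{i,j\}$, the total variation distance satisfies $\mathrm{TV}(\mu_S,\mu_i\otimes\mu_j)\le C\varepsilon_S$.

*Proof:* Since $\chi^2(\mu_i\|p_i)<1$, we have $E|F(X_i)|\le(2\int F^2p_i)^{1/2}$ for every function $F$. By (5), with probability at least $1/2$ we thus have $|X_i|\le C$ and $s_i(X_i)\ge c$ for all $i\in S$. Choose $x^0$ in this event with $q(x^0)\le2\varepsilon_S$. Lemma 2 gives (12).

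Draw $x$ and $x'$ independently from $\mu_S$, and exchange their second coordinates. The exchange preserves Lebesgue measure, the factors $p_i,p_j$, and the affine part of $g_S$. By (12), the joint density at the exchanged pair is at least $1-C\varepsilon_S(2+|x|^2+|x'|^2)$ times its value at $(x,x')$. The exchange therefore alters the joint law by at most $C\varepsilon_S$ in total variation. After it, $x$ has law $\mu_i\otimes\mu_j$. Q.E.D.

### D. The Two Sums

It remains to sum the two terms on the right of (9).

*Lemma 5:* We have $E[Y\cdot\nabla\psi(Y)]\le2r$ and

$$-E\nabla\psi(Y)\cdot EY\le\Theta.\tag{13}$$

Inequality (13) also holds conditionally on any $X_T$.

*Proof:* Conditionally or not, $Y$ has a density proportional to $fe^{-\psi}$, where $f$ is a log-concave density on an affine subspace of dimension $d\le r$. Fix $z$ with $f(z)>0$. For $t\ge1$, a change of variables and log-concavity give

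$$\int f(u)e^{-\psi(z+t(u-z))}du\ge t^{-d}\int f(u)^{1/t}f(z)^{1-1/t}e^{-\psi(u)}du ,$$

with equality at $t=1$. Differentiating there,

$$E[(Y-z)\cdot\nabla\psi(Y)]\le d+E\log\frac{f(Y)}{f(z)}.$$

In the unconditional case $f$ has mean zero. Taking $z=0$ and using (F3) gives the first claim.

Taking $z=EY$ and using Jensen's inequality gives $E[(Y-EY)\cdot\nabla\psi(Y)]\le r$. Since $Y\cdot\nabla\psi(Y)\ge0$, the left side of (13) is at most $r$. If $\psi$ is quadratic, it equals $-2\psi(EY)\le0$. Q.E.D.

For a set $T$ and $i\notin T$, let $Q_i^T$ be defined like $Q_i$, with the columns in $T$ omitted from $W$.

*Lemma 6:* Let $T$ be a uniformly random set of a given size at most $N/2$, independent of $(X,\xi)$. The empty set is allowed. Then

$$E\sum_{i\notin T}(Q^T_i)^2\le C\Lambda+C\sum_i\ell_i(\varepsilon_i+d_i).\tag{14}$$

*Proof:* Let $\zeta_j=\pm1$ according as the uncapped distance defining $R_j$ is above or below its median under $p_j$. Then $\zeta_j$ has mean zero under $p_j$. By (5) the median is at least $1/4$, so $R_j^2\ge(1+\zeta_j)/32$. Put

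$$b_j=\frac{N}{N-|T|}\mathbf 1\{j\notin T\},\qquad M=\sum_jb_j(1+\zeta_j)a_ja_j^T\ \preceq\ 64\sum_{j\notin T}R_j^2a_ja_j^T .$$

Let $F$ be the span of the eigenvectors of $M$ with eigenvalue at least $1/2$. Its codimension is at most $4\|M-I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

The numbers $Q_i^T$ form the diagonal of the orthogonal projection onto the space of vectors $(R_ja_j\cdot z)_{j\notin T}$, $z\in\mathbb R^r$. The projection onto the subspace given by $z\in F$ has $i$th diagonal entry

$$\sup_{z\in F}\frac{(R_ia_i\cdot z)^2}{\sum_{j\notin T}(R_ja_j\cdot z)^2}\le128\,\ell_i .$$

The difference of the two projections is a projection of rank at most $\operatorname{codim}F$. The squares of its diagonal entries sum to at most that rank. Hence

$$\sum_{i\notin T}(Q_i^T)^2\le C\Lambda+8\|M-I\|_F^2 .$$

We have $Eb_i=1$, and $Eb_ib_j\le1$ for $i\ne j$. Expanding the norm gives

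$$E\|M-I\|_F^2\le9\Lambda+\sum_{i\ne j}P_{ij}^2\,E\zeta_i\zeta_j .$$

Given $X$, the $\zeta_j$ are independent, and the conditional mean of $\zeta_j$ depends only on $X_j$. Also $|E\zeta_j|\le d_j$. Lemma 4 therefore yields

$$|E\zeta_i\zeta_j|\le C(\varepsilon_i+\varepsilon_j)+d_i+d_j ;$$

this is trivial if $d_i$ or $d_j$ equals 1. Since $\sum_jP_{ij}^2=\ell_i$, (14) follows. Q.E.D.

*Proof of Theorem 1:* Put $\mathcal D=\sum_id_i^2$ and $\mathcal E=\sum_i\varepsilon_i^2$. We have $\sum_i\theta_im_i=-E\nabla\psi(Y)\cdot EY$, so Lemmas 3 and 5 give

$$\mathcal D\le C(\Theta+\mathcal E).$$

Lemma 6 with $T=\emptyset$, together with Cauchy–Schwarz, gives

$$\mathcal E\le C\Lambda+C\sqrt\Lambda\,\big(\sqrt{\mathcal E}+\sqrt{\mathcal D}\big).$$

Both sums are finite. Substituting the first inequality in the second and solving, we find

$$\mathcal D+\mathcal E\le C(\Lambda+\Theta).\tag{15}$$

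Since $\Lambda\le r$, this proves (3). Q.E.D.

## III. BLOCKS OF COMPONENTS AND A CONVERSE

The ME assignment treats the components as independent. The next theorem shows how many of them can be examined together before this matters. Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance.

*Theorem 2:* Under the hypotheses of Theorem 1, let $S$ be a uniformly random set of $k$ indices. Then

$$E\,H^2(\mu_S,p_S)\le\begin{cases}C\Big(\dfrac{k\Lambda}{N}+\dfrac{k^2r}{N^2}\Big)&\text{in cases (E) and (G)},\\[2mm] C\,\dfrac{kr}{N}&\text{in case (C)}.\end{cases}\tag{16}$$

*Proof:* The claim is trivial for $k>N/2$. Otherwise reveal the elements of $S$ in random order. Let $T$ consist of the first $j$ of them, $0\le j<k$. Let $\Delta_j$ be the relative entropy of the next component, given $X_T$, with respect to its ME law.

We first show that

$$H^2(\mu_S,p_S)\le6\sum_{j<k}E\min\{1,\Delta_j\}\tag{17}$$

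for each fixed order. Let $\mu'$ follow the conditional laws of $\mu$ until the first step at which $\Delta_j>1$, and follow $p$ from that step on. Both $\mathrm{TV}(\mu_S,\mu')$ and, by the chain rule, $D(\mu'\|p_S)$ are at most the sum in (17). Now use $H^2\le2\,\mathrm{TV}$, $H^2\le D$, and the triangle inequality.

Apply Lemma 3 conditionally on $X_T$, and sum over $i\notin T$. The products $\theta_im_i$ sum to

$$-E[\nabla\psi(Y)\mid X_T]\cdot\big(E[Y\mid X_T]-A_TX_T\big).$$

By Lemma 5, the expectation of this over $X_T$ and $T$ is at most

$$\Theta+\frac jN\,E[Y\cdot\nabla\psi(Y)]\le\Theta+\frac{2jr}N .$$

The conditional versions of the $\varepsilon_i^2$ have expected sum at most the left side of (14), which is at most $C(\Lambda+\Theta)$ by (15). The next index is uniform among at least $N/2$ candidates. Therefore

$$E\min\{1,\Delta_j\}\le\frac CN\Big(\Lambda+\Theta+\frac{jr}N\Big).$$

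Summing over $j$ proves (16). Q.E.D.

The first line of (16) matches the Gaussian case. There, for an exact output, $H^2(\mu_S,p_S)$ has the order of $\min\{1,\|P_{SS}\|_F^2\}$, and $E\|P_{SS}\|_F^2$ has the order of $k\Lambda/N+k^2r/N^2$.

We now show that a discrepancy is present for *every* choice of log-concave weights, provided that the leverage is spread out.

*Theorem 3:* There is an absolute constant $c>0$ such that, in case (E) and under the hypotheses of Theorem 1,

$$\Lambda\le cr\quad\Longrightarrow\quad\sum_{i=1}^N\mathrm{TV}(\mu_i,p_i)\ge cr .$$

Some such condition is needed. For uniform weights on $[0,1]$ and the constraints $x_1=x_2,\ x_3=x_4,\dots$, all leverage scores equal $1/2$ and $\mu_i=p_i$.

*Proof:* Take $\psi(u)=n|u|^2/2$, and put $\tau_i=\mathrm{TV}(\mu_i,p_i)$ for the measure (4). We claim that for every $\eta\in(0,1/4)$ and every $i$ with $d_i<1$,

$$-E[X_ig_i'(X_i)]\le C\eta^{1/4}\varepsilon_i+C_\eta\tau_i+C\varepsilon_i^2,\tag{18}$$

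where $C_\eta$ depends only on $\eta$.

Drop the index. By (10), the left side of (18) is always at most $C$. We may therefore assume that $\tau\le\eta/12$ and that $\varepsilon$ is small.

Let $I$ be the interval between the $\eta$ and $1-\eta$ quantiles of $p$. Each of the quantile ranges $(0,\eta/3)$ and $(2\eta/3,\eta)$ contains a point at which $|h-1|\le6\tau/\eta$. These points are at least $\eta/3$ apart, because $p\le1$. The same holds in the upper tail. Concavity of $g$ then gives

$$|g'|\le C_\eta\tau\quad\text{on }I .$$

Let $L=c\varepsilon^{-1/2}$. By (12) and the convexity of $G$, we have $|G'(x)|\le C\varepsilon(1+|x|)$ for $|x|\le L$. Since $g'+G'$ is constant, comparison with the median of $p$ gives

$$|g'(x)|\le C_\eta\tau+C\varepsilon(1+|x|)\qquad\text{for }|x|\le L .$$

Since $d<1$, Cauchy–Schwarz gives $E[(1+X^2);X\notin I]\le C\eta^{1/4}$. The region $|x|\le L$ thus contributes at most $C_\eta\tau+C\eta^{1/4}\varepsilon$ to the left side of (18).

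For small $\varepsilon$, both $p$ and $ph$ are nonincreasing beyond $L-1$. Integration by parts gives

$$-\int_L^\infty xph'\,dx\le Lp(L)h(L)+\Pr(X>L)\le(L+1)\Pr(X>L-1)\le C\varepsilon^2 ,$$

where the last step uses $d<1$ and (F2). The lower tail is treated in the same way. This proves (18).

The left sides of (18), summed over all $i$, equal $E[Y\cdot\nabla\psi(Y)]=nE|Y|^2$. We have $\sum_i\varepsilon_i\le r$. By (15), $\sum_i\varepsilon_i^2\le C\Lambda$, and at most $C\Lambda$ indices have $d_i=1$. Hence

$$nE|Y|^2\le C\eta^{1/4}r+C_\eta\sum_i\tau_i+C\Lambda .$$

Now let $n\to\infty$. The density of $AX$ under $p$ is bounded, and is continuous and positive at 0, so the left side tends to $r$. Each marginal converges weakly. If its limit has a density, log-concavity makes the convergence hold in total variation [19]. Otherwise the limit is a point mass, at distance 1 from $p_i$. The inequality therefore passes to the limit. Choose $\eta$, and then $c$, small enough. Q.E.D.

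Call a system *balanced* if $\Lambda\le Kr^2/N$ for a constant $K$. For a balanced system with an exact output and $r\le cN/K$, Theorems 1 and 3 and Pinsker's inequality give

$$c\,\frac rN\ \le\ \frac1N\sum_i\mathrm{TV}(\mu_i,p_i)\ \le\ C\sqrt K\,\frac rN.\tag{19}$$

Within this class, ME and MDL agree asymptotically on the average component if and only if $r=o(N)$. By Theorem 2, a typical block of $k$ components follows the ME product law when $k=o(\min\{N^2/r^2,\,N/\sqrt r\})$.

*Arrays with given margins:* For $n\times n$ doubly stochastic matrices, $N=n^2$, $r=2n-1$, and the leverage scores are equal by symmetry. By (19), for large $n$ the distance of an entry from its exponential ME law has the exact order $1/n$; compare the bound $O(n^{-1/2+\epsilon})$ of [10]. The same order holds for nonnegative $n\times n\times n$ arrays with all line sums equal to one.

*Spectral estimation:* Lebesgue measure on complex signals of length $N$ induces Lebesgue measure on their periodogram ordinates. The circular autocorrelations at lags $0,\dots,n$, with $2n+1\le N$, are $2n+1$ real linear outputs of these ordinates. The ME means form the all-pole spectrum on the Fourier grid. For every observed signal with a positive periodogram, Theorem 1 bounds the capped loss of this assignment, over all signals with the same autocorrelations, by $C(2n+1)$ nats.

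## IV. CONCLUSION

For a linear system with log-concave components, the MDL assignment proposed at the end of [1] can be replaced by the ME assignment at a known cost. For exact or Gaussian-noise outputs, the capped cost is at most a constant times the sum of the squared leverage scores, which can be computed from the ME solution itself. For balanced systems with exact outputs and $r/N$ below a small constant, the average error has the exact order $r/N$ in total variation. When $r$ is a small fixed fraction of $N$, MDL therefore gives a different answer from ME.

The results have two limits. They concern sums over components and randomly chosen blocks, and do not assert that every individual component is well approximated. They also do not cover discrete states, for which no bound of this generality can hold. The single output $\sum_i2^ix_i$ identifies a binary state completely, while for a typical output the ME assignment leaves almost every bit nearly uniform. Which arithmetic conditions on $A$ restore Theorem 1 for finite alphabets remains open.
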